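\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hY}{\hat{\mathbf{Y}}}

\begin{document}

\title{Compress-and-Forward Rate Regions for the Gaussian Two-Way Relay Channel using Volumes of Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
This paper concerns the half-duplex Gaussian two-way relay channel with no direct link. A short, self-contained proof is given that the one-layer and two-layer compress-and-forward regions of Smirani, Kamoun, Sarkiss, Zaidi and Duhamel are achievable. The terminals are ordered as in their proofs: the first is received at least as strongly by the relay and, for two layers, has at least as large a downlink signal-to-noise ratio. Both regions follow from one theorem which needs no ordering. The relay rounds its observation to the nearest point of each of two independent Poisson sets, and every decoding step is settled by comparing the volumes of two balls. No lattices, binning, joint typicality or earlier coding theorems are needed.

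\begin{IEEEkeywords}
Compress-and-forward, layered coding, Poisson point process, random coding, two-way relay channel.
\end{IEEEkeywords}

\section{Introduction}
In the Two-Way Relay Channel (TWRC), terminals T$_1$ and T$_2$ cannot hear each other, and each has a message for the other. They first transmit together to a relay in a Multiple Access (MAC) phase. The relay then answers both in a Broadcast (BC) phase. With Compress-and-Forward (CF) relaying \cite{cg79,rw06}, this answer describes the signal that the relay received, and each terminal interprets it with the help of its own codeword.

Rate regions for a single description were obtained by random coding in \cite{sos07,kdmt11}; see \cite[Eq.~(6)]{hir13} for their Gaussian form. G\"und\"uz, Tuncel and Nayak \cite{gtn08} added a second layer that only one terminal decodes. Theirs is the earlier scheme closest to the one below. Layering was later combined with noisy network coding \cite{lkec10,zv12}. The usual random coding analysis of CF rests on covering, packing and Markov lemmas for finite alphabets, followed by a passage to Gaussian alphabets \cite{ek11}. The Poisson matching lemma of Li and Anantharam \cite{la21} shortens such proofs by replacing the covering and packing lemmas. Liu and Li \cite{ll24} extend it to relay networks over finite alphabets.

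Smirani \emph{et al.} \cite{skszd} derive closed-form regions with one and two layers from nested lattice Wyner-Ziv coding \cite{zse02}. Their two-layer proof calls on a chain of three lattices that are good for quantization, for channel coding, or for both. The existence of good nested lattices is a theorem in its own right, even with the simplified proof for pairs in \cite{oe16}. Their proof also uses a broadcast coding theorem and a Gaussian approximation of the quantization error.

Here we prove Theorems 1 and 2 of \cite{skszd} from two lemmas of a few lines each. Three choices make this possible.
\begin{itemize}
\item The quantizer is a homogeneous Poisson set filling the whole space. Its error is exactly independent of its input, so no Markov lemma is needed.
\item The second layer is an independent quantization of the same signal, and T$_1$ averages the two results. The layers need no nesting and no conditional codebook.
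\item Each quantizer point has its own independent channel codeword. A terminal lists the points near what it already knows and lets the channel select one. Only the mean size of the list matters, so no binning or matching lemma is needed. The same rule also decodes the messages.
\end{itemize}

These ingredients have a history. Quantization with random points goes back to Zador \cite{zador82}, and high-dimensional Poisson codebooks are studied by Anantharam and Baccelli \cite{ab15}. Exact control of the law of the error is also what dithering \cite{zf96} and the Poisson functional representation \cite{le18,la21} provide. Letting the channel code do the work of binning is due to Tuncel \cite{tuncel06}, and is used with layers in \cite{gtn08,ntg10}. Averaging independent descriptions is a familiar device; see, e.g., \cite{oez22}. Lemma~\ref{Lsel} is Shannon's volume argument \cite{shannon49} with the receiver scaling of \cite{ez04}. As in \cite{lapidoth96,oe16}, the rate depends on the noise only through its power. Our contribution is the short proof that results from combining these ideas. We claim no novelty for the rate expressions.

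Section~\ref{Smodel} gives the model and the two lemmas. Section~\ref{Smain} proves the main theorem. Section~\ref{Simp} obtains a better bound by changing one decoding step, and Section~\ref{Sconc} concludes.

\noindent\textbf{Notations:} Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $C(x)=\frac12\log_2(1+x)$.

\section{System Model}
\label{Smodel}
We use the model of \cite{skszd}. The messages $m_1$ of T$_1$ and $m_2$ of T$_2$ are independent and uniform on sets of sizes $\lceil 2^{nR_{12}}\rceil$ and $\lceil 2^{nR_{21}}\rceil$.
\begin{enumerate}[label={a.\arabic*}]
\item The nodes are half-duplex and there is no direct link. The MAC phase has $n_1=\lfloor\alpha n\rfloor$ channel uses and the BC phase has $n_2=n-n_1$, where the designer chooses $\alpha\in[0,1]$.
\item The relay and the terminals receive, respectively,
\[
\bY_R=h_1\bX_1+h_2\bX_2+\bZ_R\in\mathbb{R}^{n_1},\qquad
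\bY_i=h_i\bX_R+\bZ_i\in\mathbb{R}^{n_2},\quad i=1,2.
\]
Here $\bX_i$ is a function of $m_i$ and $\bX_R$ is a function of $\bY_R$. The real gains $h_i$ are fixed over the block and known to all nodes.
\item The noises are white Gaussian with positive variances $\sigma_R^2,\sigma_1^2,\sigma_2^2$. They are independent of each other and of the messages.
\item The inputs satisfy $\mathbb{E}\|\bX_i\|^2\le n_1P_i$ and $\mathbb{E}\|\bX_R\|^2\le n_2P_R$, where $P_1,P_2,P_R>0$.
\end{enumerate}
Terminal T$_i$ estimates the other message from $m_i$ and $\bY_i$. A rate pair is \emph{achievable} if some sequence of codes has error probability tending to zero. The set of achievable pairs is closed, by a diagonal argument. It is convex, since two codes can be concatenated with both MAC phases placed first.

We write
\[
S_i=h_i^2P_i,\qquad \gamma_i=\frac{h_i^2P_R}{\sigma_i^2},\qquad V_1=S_2+\sigma_R^2,\qquad V_2=S_1+\sigma_R^2 .
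\]
Thus $\gamma_i$ is the signal-to-noise ratio at T$_i$, and $V_i$ will be the power of $\bU_i=\bY_R-h_i\bX_i$, the part of $\bY_R$ that T$_i$ does not know.

\subsection*{Fundamentals on Balls and Random Points:}
We work in $\mathbb{R}^k$ with $k\to\infty$.
\begin{itemize}
\item Let $\Ball(\mathbf{c},w)=\{\mathbf{x}:\|\mathbf{x}-\mathbf{c}\|^2\le kw\}$. Its volume is proportional to $w^{k/2}$.
\item A random vector $\bU$ is \emph{isotropic with power $p$} if its law is invariant under orthogonal maps and $\|\bU\|^2/k\to p$ in probability. White Gaussian noise of variance $p$ is an example. So is a uniform point of $\Ball(\mathbf{0},p)$, which falls in $\Ball(\mathbf{0},w)$ with probability $(w/p)^{k/2}$ for $w<p$.
\item \emph{Powers add.} If $\bU,\bW$ are independent and isotropic with powers $p,q$, then $a\bU+b\bW$ is isotropic with power $a^2p+b^2q$. Indeed, by symmetry the cosine of their angle has mean square $1/k$, so $\langle\bU,\bW\rangle/k\to0$ in probability.
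\item A \emph{codebook of power $P$} is a sequence $\bX(1),\bX(2),\dots$ of independent uniform points of $\Ball(\mathbf{0},P)$.
\item A \emph{Poisson set of resolution $D$} is a homogeneous Poisson point process on $\mathbb{R}^k$ with, on average, one point in $\Ball(\mathbf{0},D)$. The number of its points in $\Ball(\mathbf{c},w)$ is a Poisson variable with mean
\begin{equation}
\label{count}
(w/D)^{k/2}.
\end{equation}
This remains true for a random centre $\mathbf{c}$ that is independent of the set. We number the points by increasing norm.
\end{itemize}

\begin{lemma}[Quantization]
\label{Lq}
Let $\Pi$ be a Poisson set of resolution $D$. Let $G$ be any collection of random variables independent of $\Pi$, and let $\bY\in\mathbb{R}^k$ be a function of $G$. Write the point of $\Pi$ nearest to $\bY$ as $\bY+\bQ$. Then $\bQ$ is independent of $G$ and isotropic with power $D$.
\end{lemma}
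\begin{IEEEproof}
The vector $\bQ$ is the shortest point of $\Pi-\bY$, which is almost surely unique. Given $G$, the set $\Pi-\bY$ has the law of $\Pi$, and this law is invariant under orthogonal maps. This gives the independence and the invariance. By \eqref{count}, $\Pr(\|\bQ\|^2>kw)=\exp(-(w/D)^{k/2})$, which tends to $1$ for $w<D$ and to $0$ for $w>D$.
\end{IEEEproof}

\begin{lemma}[Selection from a list]
\label{Lsel}
Let $\bX(\cdot)$ be a codebook of power $P$. Let $J$ be a random index, $L$ a random set of indices, and $\bW$ an isotropic vector with power $N>0$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $(J,L,\bW)$ is independent of the codebook;
\item $\Pr(J\in L)\to1$;
\item $\limsup\frac1k\log_2\mathbb{E}|L|<C(h^2P/N)$.
\end{enumerate}
Then $J$ can be recovered from the codebook, $L$ and $\bY=h\bX(J)+\bW$ with error probability tending to zero.
\end{lemma}
\begin{IEEEproof}
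Put $a=hP/(h^2P+N)$. By (i), $\bX(J)$ is uniform on $\Ball(\mathbf{0},P)$ and independent of $\bW$. Hence $\bX(J)-a\bY=(1-ah)\bX(J)-a\bW$ has power $P/(1+h^2P/N)$. By (iii) there is a constant $w$ larger than this power such that $(w/P)^{k/2}\,\mathbb{E}|L|\to0$.

The decoder looks for a unique $j\in L$ with $\bX(j)\in\Ball(a\bY,w)$. The index $J$ qualifies with probability tending to one. Given $(J,L,\bY)$, every other codeword is still uniform on $\Ball(\mathbf{0},P)$, so it falls in $\Ball(a\bY,w)$ with probability at most $(w/P)^{k/2}$. The union bound over $L$ finishes the proof.
\end{IEEEproof}

\section{Achievable Rate Region for TWRC}
\label{Smain}
\begin{theorem}
\label{T1}
Assume a.1 to a.4. For $\alpha,\nu\in[0,1]$, put
\[
A_i=\left(1+\frac{\nu\gamma_i}{1+(1-\nu)\gamma_i}\right)^{\frac{1-\alpha}{\alpha}},\qquad
B=\bigl(1+(1-\nu)\gamma_1\bigr)^{\frac{1-\alpha}{\alpha}},\qquad
D^*=\max_{i\in\{1,2\}}\frac{V_i}{A_i-1}.
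\]
Then every point in the convex hull of the rate pairs satisfying
\begin{equation}
\label{region}
R_{12}\le\alpha\,C\!\left(\frac{S_1}{\sigma_R^2+D^*}\right),\qquad
R_{21}\le\alpha\,C\!\left(\frac{S_2}{\sigma_R^2+D^*/B}\right)
\end{equation}
for some $\alpha,\nu$ is achievable. Both bounds are read as zero if $\alpha=0$ or if some $A_i=1$.
\end{theorem}

\medskip
This contains the two theorems of \cite{skszd}.
\begin{itemize}
\item \emph{Two layers.} If $S_1\ge S_2$ and $\gamma_1\ge\gamma_2$, then $V_1\le V_2$ and $A_1\ge A_2$. Hence $D^*=(S_1+\sigma_R^2)/(A_2-1)$, and \eqref{region} is exactly the region of \cite[Theorem 2]{skszd}.
\item \emph{One layer.} If $S_1\ge S_2$ and $\nu=1$, then $B=1$ and $D^*\le(S_1+\sigma_R^2)/(\min_iA_i-1)$. Hence \eqref{region} contains the region of \cite[Theorem 1]{skszd}.
\end{itemize}

\begin{remark}
These orderings are the ones used in \cite{skszd}, where they appear outside the theorem statements. For two layers, T$_1$ is taken there to have the better channel and the larger power, written $|h_1|\ge|h_2|$ and $P_1\ge P_2$. When $\sigma_1\neq\sigma_2$, we read ``better channel'' as including $\gamma_1\ge\gamma_2$, which that proof uses to obtain its Eq.~(44). Without such a condition the statement is false. At $\nu=1$ its bound on $R_{21}$ does not depend on $\sigma_1$, whereas the capacity $C(\gamma_1)$ of the only link into T$_1$ tends to zero as $\sigma_1\to\infty$.
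\end{remark}

The idea of the proof is that the relay forms two copies of $\bY_R$ with independent additive errors. Both terminals recover the common copy, and T$_1$ also recovers the refinement copy. Section~\ref{Scode} describes the scheme, Section~\ref{Srate} checks the hypotheses of Lemma~\ref{Lsel}, and Section~\ref{Sreg} chooses the parameters.

\subsection{Poisson Based Source Coding}
\label{Scode}
Assume for now that $0<\alpha,\nu<1$ and $h_1h_2\ne0$. Fix $D_c,D_r,\varepsilon>0$ such that
\begin{align}
1+\frac{V_i+\varepsilon}{D_c}&<A_i,\qquad i=1,2,\label{c1}\\
1+\frac{D_c+\varepsilon}{D_r}&<B.\label{c2}
\end{align}
Define $D_0$ by $1/D_0=1/D_c+1/D_r$, and fix rates
\begin{equation}
\label{c3}
R_{12}<\alpha\,C\!\left(\frac{S_1}{\sigma_R^2+D_c}\right),\qquad
R_{21}<\alpha\,C\!\left(\frac{S_2}{\sigma_R^2+D_0}\right).
\end{equation}
These strict inequalities survive a small decrease of $P_R$. We make this decrease and keep the notation, so that the true constraint at the relay is some $P_R^+>P_R$.

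Draw the following objects independently of each other, of the messages and of the noises, and reveal them to all nodes:
\begin{itemize}
\item codebooks $\bX_1(\cdot),\bX_2(\cdot)$ in $\mathbb{R}^{n_1}$, of powers $P_1,P_2$;
\item Poisson sets $\Pi_c,\Pi_r$ in $\mathbb{R}^{n_1}$, of resolutions $D_c,D_r$;
\item codebooks $\bX_c(\cdot),\bX_r(\cdot)$ in $\mathbb{R}^{n_2}$, of powers $\nu P_R,(1-\nu)P_R$.
\end{itemize}

\subsubsection{Encoding}
Terminal T$_i$ sends $\bX_i=\bX_i(m_i)$. The relay finds the points of $\Pi_c$ and $\Pi_r$ nearest to $\bY_R$, say
\[
\hY_c=\bY_R+\bQ_c,\qquad \hY_r=\bY_R+\bQ_r,
\]
with indices $J_c$ and $J_r$. It sends $\bX_R=\bX_c(J_c)+\bX_r(J_r)$.

\subsubsection{Decoding}
Each step applies the decoder of Lemma~\ref{Lsel} to a list and an observation. The noise $\bW$ is shown in square brackets.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Each T$_i$ lists the indices of the points of $\Pi_c$ in $\Ball(h_i\bX_i,\,V_i+D_c+\varepsilon)$. It selects $J_c$, and hence $\hY_c$, from
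\[
\bY_i=h_i\bX_c(J_c)+[\,h_i\bX_r(J_r)+\bZ_i\,].
\]
\item T$_1$ lists the indices of the points of $\Pi_r$ in $\Ball(\hY_c,\,D_c+D_r+\varepsilon)$. It selects $J_r$, and hence $\hY_r$, from
\[
\bY_1-h_1\bX_c(J_c)=h_1\bX_r(J_r)+[\,\bZ_1\,].
\]
\item T$_2$ lists all messages of T$_1$ and selects $m_1$ from
\[
\hY_c-h_2\bX_2=h_1\bX_1(m_1)+[\,\bZ_R+\bQ_c\,].
\]
\item T$_1$ lists all messages of T$_2$ and selects $m_2$ from
\[
\frac{D_0}{D_c}\hY_c+\frac{D_0}{D_r}\hY_r-h_1\bX_1
=h_2\bX_2(m_2)+\left[\bZ_R+\frac{D_0}{D_c}\bQ_c+\frac{D_0}{D_r}\bQ_r\right].
\]
\end{enumerate}

\subsection{Rate Analysis}
\label{Srate}
We analyze each step with the true values in place of the outputs of earlier steps. This suffices by the union bound, because the first step to fail has received correct inputs.

\emph{(i) Independence.} Let $G$ consist of the messages, the codebooks of the terminals and $\bZ_R$. Apply Lemma~\ref{Lq} to $\Pi_c$ with $G$, and then to $\Pi_r$ with $(G,\Pi_c)$. It shows that $G,\bQ_c,\bQ_r$ are mutually independent, and that $\bQ_c,\bQ_r$ are isotropic with powers $D_c,D_r$. This gives (i) in Steps 3 and 4. In Steps 1 and 2, the index, the list and the noise are defined without using the codebook being decoded, so (i) holds there too. Also, $(J_c,J_r,\bZ_i)$ is independent of both relay codebooks. Hence $\bX_c(J_c)$, $\bX_r(J_r)$ and $\bZ_i$ are independent and isotropic. Every bracket above is therefore a sum of independent isotropic vectors, and their powers add.

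\emph{(ii) The lists contain the true index.} In Step 1, $\hY_c-h_i\bX_i=\bU_i+\bQ_c$ has power $V_i+D_c$. In Step 2, $\hY_r-\hY_c=\bQ_r-\bQ_c$ has power $D_c+D_r$. In both cases the true point lies in the ball with probability tending to one. In Steps 3 and 4 there is nothing to check.

\emph{(iii) The lists are short.} The centre $h_i\bX_i$ is independent of $\Pi_c$, and the centre $\hY_c$ is independent of $\Pi_r$. So \eqref{count} applies, and the parameters of Lemma~\ref{Lsel} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
Step & $k$ & $\mathbb{E}|L|$ & $h^2P/N$ & Condition\\ \hline
1 & $n_2$ & $\bigl(1+(V_i+\varepsilon)/D_c\bigr)^{n_1/2}$ & $\nu\gamma_i/(1+(1-\nu)\gamma_i)$ & \eqref{c1}\\
2 & $n_2$ & $\bigl(1+(D_c+\varepsilon)/D_r\bigr)^{n_1/2}$ & $(1-\nu)\gamma_1$ & \eqref{c2}\\
3 & $n_1$ & $\lceil2^{nR_{12}}\rceil$ & $S_1/(\sigma_R^2+D_c)$ & \eqref{c3}\\
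4 & $n_1$ & $\lceil2^{nR_{21}}\rceil$ & $S_2/(\sigma_R^2+D_0)$ & \eqref{c3}
\end{tabular}
\end{center}
The last row uses $D_0^2/D_c+D_0^2/D_r=D_0$. Since $n_1/n\to\alpha$ and $n_2/n\to1-\alpha$, hypothesis (iii) is in each row the condition in the last column. Thus all steps succeed with probability tending to one.

\subsection{Achievable Rate Region}
\label{Sreg}
The codewords of the terminals satisfy a.4 by construction. Let the relay send $\mathbf{0}$ whenever $\|\bX_R\|^2>n_2P_R^+$. This event has vanishing probability, because $\bX_R$ has power $P_R<P_R^+$. For each $n$, fix a realization of the codebooks and Poisson sets whose error probability is at most the average. These deterministic codes meet the power constraints for every transmitted word, so the rates \eqref{c3} are achievable.

Conditions \eqref{c1} and \eqref{c2} hold for small $\varepsilon$ as soon as $D_c>D^*$ and $1+D_c/D_r<B$. Let $D_c\downarrow D^*$ and $1+D_c/D_r\uparrow B$. Then
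\[
D_0=\frac{D_c}{1+D_c/D_r}\longrightarrow\frac{D^*}{B},
\]
and \eqref{region} follows because the achievable set is closed. The case $\nu=1$ follows by letting $\nu\uparrow1$. If $\alpha\in\{0,1\}$, $\nu=0$ or $h_1h_2=0$, both bounds are zero. Convexity of the achievable set now gives Theorem~\ref{T1}.\hfill$\blacksquare$

\begin{remark}
The relay codebooks can be made finite. For a fixed code, discard all indices above a threshold, and let the relay send $\mathbf{0}$ when it would need one of them. The added error probability tends to zero as the threshold grows.
\end{remark}

\begin{remark}
The theorems of \cite{skszd} assert achievability, and this is what we have proved. The nested structure of the codes built there is not reproduced. Its absence removes one difficulty. The layers in \cite{skszd} are joined through the identity $Q_{\Lambda'}(Q_{\Lambda}(x))=Q_{\Lambda'}(x)$ for the nearest-point maps of lattices $\Lambda'\subset\Lambda$. This identity fails in general: for $\Lambda=\mathbb{Z}$ and $\Lambda'=2\mathbb{Z}$, the inputs $0.9$ and $1.1$ give equal left sides and different right sides. Independent quantizers need no such relation.
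\end{remark}

\section{Improved Achievable Rate Region for TWRC}
\label{Simp}
The list in Step 2 makes no use of the codeword of T$_1$. Moving its centre gives a better bound, with no other change to the argument.

\begin{theorem}
\label{T2}
Under a.1 to a.4, Theorem~\ref{T1} remains true when $D^*/B$ in \eqref{region} is replaced by
\[
\left(\frac{B}{D^*}+\frac{B-1}{V_1}\right)^{-1}.
\]
\end{theorem}
\begin{IEEEproof}
Put $b=V_1/(V_1+D_c)$ and $\mathbf{c}=h_1\bX_1+b(\hY_c-h_1\bX_1)$. This point is known to T$_1$ after Step 1 and is independent of $\Pi_r$. The vector
\[
\hY_r-\mathbf{c}=(1-b)\bU_1-b\bQ_c+\bQ_r
\]
has power $\Delta+D_r$, where $1/\Delta=1/V_1+1/D_c$. Use $\Ball(\mathbf{c},\Delta+D_r+\varepsilon)$ in Step 2. The analysis is the same, with \eqref{c2} replaced by $1+(\Delta+\varepsilon)/D_r<B$. Letting $D_c\downarrow D^*$ and $1+\Delta/D_r\uparrow B$ gives
\[
\frac1{D_0}\longrightarrow\frac1{D^*}+(B-1)\left(\frac1{V_1}+\frac1{D^*}\right)=\frac{B}{D^*}+\frac{B-1}{V_1}.
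\]
The boundary cases and the convex hull are handled as before.
\end{IEEEproof}

For example, take unit gains and noise variances, $P_1=P_2=P_R=15$, $\alpha=1/2$ and $\nu=4/5$. Then $A_1=A_2=B=4$ and $D^*=16/3$. The bound on $R_{21}$ rises from $\frac14\log_2\frac{52}{7}\approx0.72$ to $\frac14\log_2\frac{256}{31}\approx0.76$, and the bound on $R_{12}$ is unchanged.

\section{Conclusion}
\label{Sconc}
The one-layer and two-layer CF regions of \cite{skszd}, with the terminals ordered as in Section~\ref{Smain}, follow from two facts. Rounding to a Poisson set adds an independent noise of known power. A random codeword can be selected from any list whose mean size grows at a rate below capacity. Both facts come from the way the volume of a ball scales with its radius. The resulting proof also covers arbitrary orderings of the terminals, with the bounds \eqref{region}. It is an existence proof and makes no claim about encoding or decoding complexity.

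\end{document}
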